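# Which Agents Must See a DoS Attack? A Graph Criterion and the Oversampling Exponent for Deterministic Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who observes a denial-of-service (DoS) attack can learn a sampling rate that overcomes it. We ask what remains possible in a directed network with several channels when only some agents observe some channels. The agents are deterministic, share a clock, and know the network. Each channel suffers an unknown attack with duration ratio below one and finite frequency. We give a graph criterion, checkable in polynomial time, that is necessary and sufficient for keeping some link of a prescribed set in service at a sampling rate that is bounded for each attack. When the criterion holds, an explicit estimator oversamples by a factor below two. When it fails and the attack strength is known to be at most $S$, the optimal factor has order $S^{1/k}$, for an integer $k$ that we determine from the network and the prescribed set. For schedules that do not use the plant state, we obtain exact solvability conditions for consensus and impulsive stabilization.

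## I. Introduction

A *denial-of-service* (DoS) attack prevents the components of a networked control system from exchanging data. In the model of De Persis and Tesi [1], an attack is constrained by the fraction of time it occupies and the frequency with which it is launched. If these are bounded by $B_d$ and $B_f$, sampling with period $\Delta$ succeeds persistently whenever $B_d+\Delta B_f<1$.

The two bounds are rarely known in advance. Sun, Lu, Ho and Li [2] showed how to estimate them in real time. They achieved consensus and impulsive stabilization with sampling intervals that stay bounded away from zero. In their design, whoever chooses the sampling instants also observes the attack.

In a network, these roles can belong to different agents. A receiver notices jamming, but the sender has to speed up, and any warning sent to it may also be jammed. We therefore ask: *which agents must observe which attacks, and what does it cost if they do not?*

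It turns out that a sender need not learn anything about its own channel. Suppose two sensors transmit to an actuator on different channels and cannot communicate with each other. Each observes only the *other's* channel and samples fast enough for the attack it sees. The sensor that sees the stronger attack faces the weaker one, so it gets through. We show that a network version of this argument accounts for every solvable case.

The closest work is [2] and its refinement [3], whose estimates converge to the sharp bounds under additional regularity assumptions. Both give the scheduler the attack history. Link-by-link attacks are treated in [4], under conditions relating each link's transmission rate to its attack parameters. That paper also notes that a sufficiently frequent attacker can silence a link permanently. Failure detectors adapt to unknown channel parameters by enlarging timeouts [5], [6]. There, delivery is guaranteed regardless of the sending rate, so only the receiver must adapt.

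We borrow two further ideas. The two-sensor argument is a classical device in hat-guessing puzzles, where cycles in the visibility graph play a central role [7], [8]. Drawing conclusions from silence follows the theory of knowledge-based protocols [9]. To our knowledge, the question above has not been studied.

The paper makes three contributions. First, it characterizes the networks in which deterministic agents can overcome an unknown attack at a bounded sampling rate, and gives one estimator that works in all of them (Theorem 1).

Second, for every other network it determines the optimal amount of oversampling, up to a network-dependent constant (Theorem 2). It also finds the smallest possible exponent for a given depth and number of channels (Theorem 3).

Third, it gives necessary and sufficient conditions for networked versions of the two control problems of [2] (Theorems 4 and 5). As in [2], the sampling instants may not depend on the plant state.

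We write $\mathbb N=\{0,1,\dots\}$ and $\Gamma_\ell=2^{-\ell}\mathbb N$. For a set $A\subseteq[0,\infty)$, $|A|$ is its Lebesgue measure, and its *lower density* is $\liminf_{t\to\infty}\operatorname{card}(A\cap[0,t))/t$. A *component* is a strongly connected component. A link is *internal* if its ends lie in the same component, and *external* otherwise. Inductions over components follow a topological order, sources first.

## II. DoS estimation over a network

### A. Problem formulation

The network is a finite directed multigraph on $N$ agents. Each link $e$ uses a channel $c(e)\in\{0,1,\dots,m\}$, where $m\ge1$. Channel $0$ is never attacked.

An attack $\xi$ assigns to each other channel a DoS sequence as in [1], [2], that is, a locally finite family of disjoint intervals $\{h_n\}\cup[h_n,h_n+\tau_n)$ with $\tau_n\ge0$. Let $F_c$ be the set of instants at which channel $c$ is free, and let $n_c(t)$ count its attack intervals starting in $[0,t]$.

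**Definition 1 (Strength).** The *strength* of $\xi$ is
$$
s(\xi)=\max_{1\le c\le m}\ \sup_{t\ge0}\frac{1+t+n_c(t)}{1+|F_c\cap[0,t]|}\ \ge 1 .
$$
The attack is *admissible* if $s(\xi)<\infty$.

An attack is admissible exactly when every channel has a duration-bound below one and a finite frequency-bound in the sense of [2]. This excludes the first two edge cases of [2]. We allow the third, in which $\tau_n$ is unbounded, but our impossibility results do not use it.

At each of its sampling instants, an agent sends a packet along all its outgoing links. The copy on $e$ arrives immediately if $c(e)$ is free. Otherwise it is lost without notice to either end.

An agent may have *detectors* for some channels, which reveal the past attacks on those channels. **We represent a detector for channel $c$ by a loop on channel $c$**, and there are no other loops. Loops are internal links.

A *scheduler* is a deterministic rule giving each agent a locally finite set of sampling instants. The agents know the network and share a clock. Whether an agent samples at time $t$, and what it sends, may depend on its detectors and on packets received before $t$. Packet contents are unrestricted.

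Let $D_e(t)$ count the packets delivered on $e$ during $[0,t)$. The link is *served* if $\liminf_{t\to\infty}D_e(t)/t\ge1$. Any other required delivery rate is obtained by changing the unit of time. A *target* is a nonempty set of links, and it is served if at least one of its links is served.

**Problem 1 (Networked scheduling).** Given a nonempty family of targets, design a scheduler such that, for every admissible attack:

a) every target is served;

b) all sampling intervals are at least some $\underline\Delta>0$, which may depend on the attack.

### B. Solution to Problem 1: The networked estimator

We begin with a standard counting argument (compare [2, Lemma 5]).

**Lemma 1.** If $s(\xi)\le2^\ell$, then for every channel $c$ and every $t\ge0$,
$$
\operatorname{card}(F_c\cap\Gamma_\ell\cap[0,t))\ge t-2^\ell. \tag{1}
$$

*Proof.* The case $c=0$ is clear. Otherwise, $F_c\cap[0,t]$ consists of at most $n_c(t)+1$ intervals. The interior of an interval of length $x$ contains at least $2^\ell x-1$ grid points. Hence the count is at least $2^\ell|F_c\cap[0,t]|-n_c(t)-1$, which is at least $t-2^\ell$ by Definition 1. ∎

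Conversely, periodic sampling at rate $R\ge1$ is silenced by jamming its instants, an attack of strength at most $R+1$. Thus a rate of order $s$ is the natural benchmark for attacks of known strength $s$.

**Definition 2 (Protected target).** Let $Q\subseteq\{1,\dots,m\}$. A channel $c\in Q$ *reaches* a target $T$ *within* $Q$ if some directed walk

- starts with an internal link on channel $c$,
- ends with a link of $T$, and
- uses only channels in $Q\cup\{0\}$.

The target is *protected* if it contains a link on channel $0$, or if there is a nonempty $Q$ all of whose channels reach $T$ within $Q$.

Walks of one link are allowed, so every target containing an internal link is protected.

**Remark 1.** Protection can be tested in polynomial time. Start with $Q=\{1,\dots,m\}$ and repeatedly delete a channel that does not reach $T$ within the current $Q$. Reaching is monotone in $Q$, so no member of a witnessing set is ever deleted. A target with no link on channel $0$ is therefore unprotected exactly when all channels are deleted.

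We now define the estimator. Agent $i$ keeps an integer *index* $\ell_i(j)$ at integer times $j$, with $\ell_i(0)=0$. During $[j,j+1)$ it sends this index at every point of $\Gamma_{\ell_i(j)}$.

At time $j\ge1$, put $\ell=\ell_i(j-1)$. Let $b_i$ be the last time the index changed, or $0$ if it has never changed. The update is as follows.

- **(R1)** If a received packet carries a value above $\ell$, adopt the largest value received.
- **(R2)** Otherwise, increase the index by one if some internal link $e$ ending at $i$ satisfies
$$
D_e(j)<j-2^{(\ell+1)N}(b_i+2). \tag{2}
$$
- **(R3)** Otherwise, keep the index.

**Theorem 1.** Problem 1 is solvable if and only if every target is protected. More precisely:

1. Under every admissible attack, (R1)–(R3) serves every protected target, and all sampling intervals exceed $1/(2s(\xi))$.
2. Suppose $T$ is unprotected. For every scheduler satisfying b) under all admissible attacks, there is an admissible attack, with all $\tau_n=0$, under which no link of $T$ ever delivers a packet.

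*Proof.* See Appendices A and B. ∎

**Remark 2.** The estimator consults a detector only at its own sampling instants. In contrast, the proof of part 2 remains valid if detectors reveal the entire future of their channels. That proof does require determinism. Randomized transmission can remove the dependence on attack frequency [10].

**Remark 3.** The threshold in (2) gives an agent's index time to travel around its component before a shortage of packets is taken as evidence of a stronger attack. This wait can be very long, and we claim no good transient performance.

### C. Sampling rate required without protection

An unprotected target can still be served if an upper bound $S\ge1$ on the strength is known. The agents could simply sample at a rate of order $S$, but this is wasteful when the actual attack is weak.

Let $\rho^*(S)$ be the infimum of the numbers $\rho\ge1$ for which some scheduler, under every attack with $s(\xi)\le S$, serves all targets with sampling intervals at least $1/(\rho\,s(\xi))$. The scheduler may depend on $S$.

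We determine the growth of $\rho^*$ through a combinatorial model. A *profile* is a vector $\sigma\in\mathbb N^m$. Set $\sigma_0=0$ and $\|\sigma\|=\max_c\sigma_c$. Informally, $\sigma_c=r$ means that channel $c$ is attacked with strength about $\rho^r$.

**Definition 3 (Cut links and order).** For each component $C$, in topological order, write $\sigma\sim_C\sigma'$ if:

- (a) $\sigma_{c(e)}=\sigma'_{c(e)}$ for every internal link $e$ of $C$;
- (b) every external link $e$ entering $C$, from a component $C'$, either is cut at both profiles, or satisfies both $\sigma_{c(e)}=\sigma'_{c(e)}$ and $\sigma\sim_{C'}\sigma'$.

Put
$$
\nu_C(\sigma)=\min\{\|\sigma'\|:\sigma'\sim_C\sigma\}.
$$
An external link $e$ leaving $C$ is *cut* at $\sigma$ if $\sigma_{c(e)}>\nu_C(\sigma)$. Internal links are never cut.

The *order* $k$ is the least $\|\sigma\|$ for which all links of some target are cut at $\sigma$. If there is no such profile, $k=\infty$.

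By induction, $\sim_C$ is an equivalence relation, and equivalent profiles cut the same links entering $C$. It identifies profiles that $C$ cannot distinguish, so $\nu_C$ is the attack level of which $C$ can be certain. Nothing is cut at $\sigma=0$, so $k\ge1$.

**Theorem 2.** We have $k=\infty$ if and only if every target is protected, and then $\rho^*(S)\le2$. Otherwise, for every $S\ge1$,
$$
\frac{S^{1/k}}{2Nk^m}\le\rho^*(S)\le4S^{1/k}. \tag{3}
$$

*Proof.* See Appendix C. ∎

In particular, no fixed network has a logarithmic oversampling factor, and the only possible exponents are $0,1,\frac12,\frac13,\dots$.

Define the *depth* of a network as the largest number of external links on a directed path.

**Theorem 3.** In a network of depth $d$ with $m$ attackable channels, a finite order satisfies
$$
k\le\binom{d+m}{m}-1. \tag{4}
$$
For all $d,m\ge1$, equality holds for some network with $dm+1$ agents and one target.

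*Proof.* See Appendix D. ∎

Since $\nu_C(\sigma)\le\|\sigma\|$, bound (4) makes $k$ computable by a finite search.

## III. Consensus with partially observed attacks

### A. Problem formulation

Consider scalar agents $\dot x_i=u_i$. They may attach plant data to their packets, and each $u_i$ is a deterministic causal function of the information available to agent $i$. The scheduler itself does not use plant data.

**Problem 2 (Consensus).** Design a scheduler and control laws such that, for every admissible attack, b) holds and, from every initial condition, all $x_i$ converge to a common limit in $[\min_i x_i(0),\max_i x_i(0)]$.

### B. Solution to Problem 2: Protecting every component

Call the network *rooted* if exactly one component, the *root*, has no entering external link. For every other component $C$, let $T_C$ be the set of external links entering it.

**Theorem 4.** Problem 2 is solvable if and only if the network is rooted and every $T_C$ is protected. In that case, the agents can converge to the average initial state of the root.

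*Proof.* Suppose the conditions hold, and use (R1)–(R3). All internal links and all $T_C$ are served. Hence every agent can be reached from every root agent along served links.

Each agent forwards the labelled initial states of all root agents known to it. Let $y_i$ be the mean of these values, or $x_i(0)$ if it knows none. After a finite time, every $y_i$ equals the root average $\bar x$. On each of its sampling intervals $[t',t'')$, agent $i$ applies $u_i=y_i(t')-x_i(t')$. Eventually, each interval multiplies $x_i-\bar x$ by $1-(t''-t')\in[0,1-\underline\Delta]$. Thus $x_i\to\bar x$.

Conversely, suppose a condition fails and a design solves Problem 2. Then, under some admissible attack, two distinct components receive no packets from outside themselves. This is immediate if the network is not rooted, and otherwise follows from Theorem 1.

Under that attack, each of the two components evolves independently of the initial states outside it. Start the first at $0$ and the second at $1$. Comparison with the all-zero and all-one initial conditions shows that they converge to $0$ and $1$, a contradiction. ∎

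**Corollary 1.** Consider a rooted network with $N\ge2$ and no link on channel $0$.

1. If $m=1$, Problem 2 is solvable if and only if the root contains at least two agents or has a detector.
2. Suppose distinct non-loop links use distinct channels, and agents have detectors only for channels on which they receive from other agents. Then Problem 2 is solvable if and only if the network is strongly connected.

*Proof.* 1) An internal link of the root starts a walk to every $T_C$. If there is no such link, choose a non-root component $C$ entered only from the root. No walk starting with an internal link can end in $T_C$.

2) Sufficiency follows from Theorem 4. For necessity, suppose $Q$ witnesses protection of some $T_C$. Then $c(e)\in Q$ for some $e\in T_C$. Any internal link on that channel is a loop in $C$. A walk starting there cannot re-enter $C$ through an external link, a contradiction. ∎

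Thus, on a single attacked channel, a leader that receives no packets must have a detector. Detectors at the followers cannot replace it.

**Remark 4.** On a connected undirected network with one attacked channel, the consensus law of [2] needs no detector. Without loops, all agents see the same delivery counts under (R1)–(R3), so they keep identical indices. Take the scheduler's unit of time to be $\Delta_0<2/\lambda_N$, where $\lambda_N$ is the largest Laplacian eigenvalue. All sampling intervals then lie in $[\underline\Delta,\Delta_0]$, and each of the infinitely many successful samples contracts the disagreement by a uniform factor below one.

## IV. Impulsive stabilization with partially observed attacks

### A. Problem formulation

Consider a plant $\dot X=f(t,X)$ with an actuator at agent $w$. Let $T_w$ be the set of non-loop links ending at $w$, assumed nonempty. Their senders measure $X$ and attach it to their packets. Whenever at least one such packet arrives, $X$ jumps to $X+U(X)$. Again, the scheduler does not use $X$.

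**Assumption 1.** There are a locally Lipschitz function $V$ and constants $c_1,c_2,q,\beta>0$ and $\mu\in(0,1)$ such that $D^+V\le\beta V$ along the flow, and
$$
c_1|X|^q\le V(t,X)\le c_2|X|^q,\qquad V(t,X+U(X))\le\mu V(t,X).
$$
Moreover, some solution of the uncontrolled plant does not converge to zero.

**Problem 3 (Stabilization).** Design a scheduler such that, for every admissible attack, b) holds and $|X(t)|\le C_0|X_0|e^{-\zeta t}$ for all initial states $X_0$. The constants $C_0,\zeta>0$ may depend on the attack.

### B. Solution to Problem 3: Protecting the actuator

**Theorem 5.** Under Assumption 1, Problem 3 is solvable if and only if $T_w$ is protected.

*Proof.* If $T_w$ is unprotected, Theorem 1 gives an admissible attack that prevents every impulse.

Otherwise, choose the unit of time and $\varepsilon\in(0,1)$ so that $\beta+(1-\varepsilon)\ln\mu<0$, and use (R1)–(R3). Since $T_w$ is served, at least $(1-\varepsilon)t-M$ impulses occur by time $t$, for some constant $M$. Therefore
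$$
V(t,X(t))\le\mu^{-M}e^{(\beta+(1-\varepsilon)\ln\mu)t}\,V(0,X_0),
$$
which gives the required bound. ∎

## V. Examples

In each example the target is $T_w$, and the actuator $w$ has no outgoing link.

**Example 1 (Crossed detectors).** For the two sensors of Section I, $Q=\{1,2\}$ witnesses protection, so $\rho^*(S)\le2$. Neither link is protected on its own. The attacker can silence either sensor, but not both.

**Example 2 (Silence as evidence).** Let $d$ sensors without detectors share one attacked channel. Each transmits to all later sensors and to $w$. Then $k=d$, by the case $m=1$ of Appendix D.

Informally, the first sensor samples at rate $\rho$. If the second hears nothing, it infers a strength of at least about $\rho$ and can afford rate $\rho^2$, and so on. For $d\ge2$, one link from the last sensor back to the first protects the target. This reduces the oversampling factor from order $S^{1/d}$ to at most two.

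**Example 3 (Extremal networks).** Take agents $v_{h,r}$, for $0\le h<d$ and $1\le r\le m$, together with $w$. Agent $v_{h,r}$ transmits on channel $r$ to $w$ and to every $v_{h',r'}$ with $h'>h$. If $r\ge2$, it has a detector for channel $r-1$. Appendix D shows that this network attains (4). For $d=m=10$, it has $101$ agents and order $184755$.

## VI. Conclusion

For deterministic agents with a common clock, a graph criterion decides whether unknown DoS attacks can be overcome at a bounded sampling rate. When it fails, the optimal oversampling factor is of order $S^{1/k}$.

Two questions are left open. The waiting times in (R2) have not been optimized. Also, the scheduler proving the upper bound in (3) sends complete histories, and we do not know whether short packets suffice.

## Appendix

For a channel $c$, let $a_c$ be the least $\ell\in\mathbb N$ such that $F_c\cap\Gamma_\ell$ has lower density at least one. Then $a_0=0$, and (1) implies $a_c\le\ell$. The grids are nested. Hence, if the sender of $e$ eventually samples exactly on $\Gamma_\ell$,
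$$
e\text{ is served}\iff a_{c(e)}\le\ell. \tag{5}
$$

### A. Proof of Theorem 1, part 1

Put $L=\lceil\log_2s(\xi)\rceil$. We first show that no index exceeds $L$.

Suppose this first happens at time $j$, at agent $i$. All values sent earlier are at most $L$, so (R2) fired with $\ell=L$ on some internal link $e$ from an agent $u$ to $i$. With $W=2^{(L+1)N}(b_i+2)$, we have
$$
0\le D_e(j)<j-W. \tag{6}
$$

An agent whose index is $L$ at an integer time $t<j$ samples on $\Gamma_L$ throughout $[t,j)$. There are $2^Lt$ grid points in $[0,t)$. By (1), each of its outgoing links therefore delivers at least
$$
t'-2^L(t+1) \tag{7}
$$
packets during $[t,t')$, whenever $t\le t'\le j$.

Take $t'=2^L(t+1)+1$. If $t'<j$, then by (R1) every out-neighbor has index $L$ at time $t'$. Also, $t'+2\le2^{L+1}(t+2)$.

Apply this along a path of at most $N-1$ links from $i$ to $u$, starting at time $b_i$. All resulting times are below $W<j$. Hence $u$ has index $L$ at a time $t_u$ satisfying
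$$
t_u+2\le2^{(L+1)(N-1)}(b_i+2).
$$
Now (7) gives $D_e(j)\ge j-2^L(t_u+1)\ge j-W$, contradicting (6).

All sampling instants thus belong to $\Gamma_L$, and $2^L<2s(\xi)$. This proves the bound on the intervals.

Each index is nondecreasing, so it is eventually a constant $\ell_i^\infty$. From then on neither (R1) nor (R2) fires. By (2), every internal link is served. By (R1), a served link from $u$ to $i$ satisfies $\ell_i^\infty\ge\ell_u^\infty$.

Links on channel $0$ are served by (5). Now let $Q$ witness protection of $T$. Choose $c\in Q$ with $a_c$ largest, and take its walk from Definition 2. The first link is internal, so (5) shows that its sender has final index at least $a_c$.

Every link $e$ of the walk has $a_{c(e)}\le a_c$. By induction along the walk, each link is served and its receiver has final index at least $a_c$. The last link belongs to $T$. ∎

### B. Proof of Theorem 1, part 2

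We first turn profiles into attacks. Fix a scheduler and put $Z_0=\emptyset$. Recursively define:

- $\xi^\sigma$, the attack that jams each channel $c$ exactly at the instants of $Z_{\sigma_c}$;
- $Z_r$, for $r\ge1$, the set of instants at which some agent samples under some $\xi^\sigma$ with $\|\sigma\|<r$.

The sets $Z_r$ are nested and locally finite, as long as the scheduler is defined on the attacks involved.

**Lemma 2.** Suppose the scheduler is defined on every $\xi^\sigma$ with $\|\sigma\|\le K$. For each such profile, a link cut at $\sigma$ delivers nothing under $\xi^\sigma$.

*Proof.* For profiles of norm at most $K$, we prove two statements by induction over components $C$:

- (i) If $\sigma\sim_C\sigma'$, the agents of $C$ act identically under $\xi^\sigma$ and $\xi^{\sigma'}$.
- (ii) A link leaving $C$ that is cut at $\sigma$ delivers nothing under $\xi^\sigma$.

For (i), consider an external link entering $C$. By Definition 3(b) and induction, either it delivers nothing in both runs, or its sender acts identically and its channel suffers the same attack. Its deliveries therefore coincide. By Definition 3(a), the attacks also coincide on all internal links and detectors of $C$.

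If the actions in $C$ differed, local finiteness would give a first instant at which they differ. The agent concerned has the same information in both runs at that instant, contradicting determinism.

For (ii), choose $\sigma'\sim_C\sigma$ with $\|\sigma'\|=\nu_C(\sigma)\le K$. By (i), the sampling instants of $C$ under $\xi^\sigma$ lie in $Z_{\nu_C(\sigma)+1}$. For a cut link $e$, this set is contained in $Z_{\sigma_{c(e)}}$, so every packet on $e$ is lost. ∎

**Lemma 3.** If $T$ is unprotected in a network of depth $d$, all its links are cut at some profile of norm $\binom{d+m}{m}-1$.

*Proof.* All links of $T$ are external and use nonzero channels, so $d\ge1$. By Remark 1, we may number the channels so that, for each $r$, channel $r$ does not reach $T$ within $\{1,\dots,r\}$.

Let $\lambda(C)$ be the largest $r\ge1$ for which some walk starts with an internal link on channel $r$, uses only channels at most $r$, and ends in $C$. Put $\lambda(C)=0$ if there is none. Then:

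- (P1) Every internal link $e$ of $C$ has $c(e)\le\lambda(C)$.
- (P2) If an external link $e$ from $C'$ to $C$ has $c(e)\le\lambda(C')$, then $\lambda(C')\le\lambda(C)$.
- (P3) Every $e\in T$ leaving $C$ has $c(e)>\lambda(C)$.

For (P1), use the walk consisting of $e$. For (P2), the case $\lambda(C')=0$ is trivial. Otherwise, extend a walk defining $\lambda(C')$ inside $C'$, using (P1), and then along $e$. If (P3) failed, the same extension would contradict the numbering of the channels.

For $h\ge0$ and $1\le r\le m$, set $g_r(h)=\binom{h+m-r}{m-r+1}$. These numbers are nondecreasing in $h$, with $g_r(0)=0$ and $g_r(1)=1$. Pascal's rule gives
$$
g_r(h+1)=1+\sum_{q=r}^m g_q(h). \tag{8}
$$
Call $\sigma$ *$h$-spread* if $\sigma_r-\sigma_{r-1}\ge g_r(h)$ for all $1\le r\le m$.

Let $d(C)$ be the largest number of external links on a path ending in $C$. We prove by induction over components that, for every $h\ge d(C)$:

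- (i) Two $h$-spread profiles agreeing on all channels at most $\lambda(C)$ are equivalent under $\sim_C$.
- (ii) At an $(h+1)$-spread profile, every external link $e$ leaving $C$ with $c(e)>\lambda(C)$ is cut.

For (i), Definition 3(a) follows from (P1). Let $e$ enter $C$ from another component $C'$, so $d(C')\le h-1$. If $c(e)>\lambda(C')$, then (ii) for $C'$ shows that $e$ is cut at both profiles. Otherwise, (P2) gives $c(e)\le\lambda(C')\le\lambda(C)$. The profiles then agree on $c(e)$ and are equivalent under $\sim_{C'}$, by (i) for $C'$.

For (ii), let $\sigma$ be $(h+1)$-spread and put $b=\lambda(C)<c(e)$. Let $\sigma'$ agree with $\sigma$ up to channel $b$ and have increments $g_q(h)$ for $q>b$. Both profiles are $h$-spread, so $\sigma'\sim_C\sigma$ by (i). By (8),
$$
\nu_C(\sigma)\le\sigma'_m=\sigma_b+g_{b+1}(h+1)-1<\sigma_{b+1}\le\sigma_{c(e)}.
$$
Thus $e$ is cut.

Finally, take the profile with increments $g_r(d)$. Every link of $T$ leaves a component with $d(C)\le d-1$, so it is cut by (P3) and (ii). By (8), the norm of this profile is $g_1(d+1)-1=\binom{d+m}{m}-1$. ∎

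Now let the scheduler satisfy b). By induction, each $Z_r$ is a finite union of sets with positive minimum spacing, so every $\xi^\sigma$ is admissible. Lemmas 2 and 3 give the required attack. ∎

### C. Proof of Theorem 2

If some target is unprotected, Lemma 3 gives $k<\infty$. If $k<\infty$, Lemma 2 applied to (R1)–(R3) gives an admissible attack silencing a target. That target is unprotected by part 1 of Theorem 1. The same part gives $\rho^*(S)\le2$ when $k=\infty$.

Assume from now on that $k<\infty$.

**Lower bound.** Suppose a scheduler achieves a factor $\rho\ge1$ with $(2Nk^m\rho)^k\le S$. Let $s_r$ be the strength of the attack jamming $Z_r$ on every attackable channel. Then $s_0=1$ and $s(\xi^\sigma)\le s_{\|\sigma\|}$.

Let $1\le r\le k$ and suppose $s_{r-1}\le S$. The set $Z_r$ is a union of $Nr^m$ sampling sets, each with at most $1+\rho s_{r-1}t$ points in $[0,t]$. Since $Z_r$ has measure zero,
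$$
s_r\le1+Nr^m\rho s_{r-1}\le2Nk^m\rho\,s_{r-1}.
$$
By induction, $s_r\le(2Nk^m\rho)^r\le S$ for all $r\le k$. Lemma 2 now gives an attack of strength at most $S$ that silences a target, a contradiction.

**Upper bound.** Put
$$
L_S=\lceil\log_2S\rceil,\qquad p=\lfloor L_S/k\rfloor.
$$
Each agent will compute the weakest attack level consistent with its observations, and sample $2^p$ times faster than that level requires.

A *pattern* $\omega$ specifies which points of $\bigcup_\ell\Gamma_\ell$ are free on each attackable channel. Let $\Omega_\ell$ be the set of patterns satisfying (1) for all channels and all integer $t$. These sets increase with $\ell$ and are compact in the product topology. By Lemma 1, an attack of strength at most $2^\ell$ induces a pattern in $\Omega_\ell$. All patterns below belong to $\bigcup_\ell\Omega_\ell$.

An agent's *record at time $j$* lists the packets it received during $[0,j)$, with their times and links, loops included. We define the scheduler by recursion on $j$, simultaneously for all patterns:

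- The index $\ell_i(j)$ is the least $\ell$ such that some pattern in $\Omega_\ell$ produces agent $i$'s record at time $j$.
- During $[j,j+1)$, the agent sends that record and its index at every point of $\Gamma_{\ell_i(j)+p}$.

Indices are nondecreasing, and under a pattern in $\Omega_\ell$ none exceeds $\ell$. Write $\ell_i^\infty(\omega)$ for the final index. Write $\omega\equiv_i\omega'$ if the two patterns give agent $i$ the same record at all times.

**Lemma 4.** This scheduler has the following properties.

1. For every $\omega$ and $i$, some $\omega'\in\Omega_{\ell_i^\infty(\omega)}$ satisfies $\omega'\equiv_i\omega$.
2. Suppose a link $e$ from $u$ to $i$ is served under $\omega$. Then $\ell_i^\infty(\omega)\ge\ell_u^\infty(\omega)$. If also $\omega'\equiv_i\omega$, then $\omega'\equiv_u\omega$ and $a_{c(e)}(\omega')=a_{c(e)}(\omega)$.
3. Every internal link is served.

*Proof.* 1) Put $\ell=\ell_i^\infty(\omega)$. Within $\Omega_\ell$, records at time $j$ depend only on the channel states on the finite set $\Gamma_{\ell+p}\cap[0,j)$. The patterns in $\Omega_\ell$ producing $i$'s record at time $j$ therefore form a closed set. These sets are nonempty and decrease with $j$. Compactness gives a common element.

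2) No pattern in $\Omega_\ell$ produces a packet with index above $\ell$. This proves the inequality. The link delivers arbitrarily late records of $u$, so $\omega'\equiv_i\omega$ implies $\omega'\equiv_u\omega$.

In both runs, $u$ then eventually samples on the same grid $\Gamma_b$, with the same deliveries on $e$. The two free sets of channel $c(e)$ thus agree on $\Gamma_b$, apart from finitely many points. Since $a_{c(e)}(\omega)\le b$ by (5), the two values of $a_{c(e)}$ agree.

3) Let $e$ be an internal link from $u$ to $i$. Put $\ell=\ell_i^\infty(\omega)$ and take $\omega'$ from part 1. Under $\omega'$, agent $i$ has final index $\ell$, and all $a_c\le\ell$. By (5) and part 2, every agent reachable from $i$ has final index $\ell$ under $\omega'$. This includes $u$, so $e$ is served under $\omega'$. Since $\omega'\equiv_i\omega$, it is served under $\omega$. ∎

Associate with a pattern the profile
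$$
\sigma_c(\omega)=\left\lfloor\frac{a_c(\omega)}{p+1}\right\rfloor.
$$
We prove by induction over components $C$ that:

- (i) If $\omega\equiv_i\omega'$ for some $i\in C$, then $\sigma(\omega)\sim_C\sigma(\omega')$.
- (ii) Every external link leaving $C$ that is not cut at $\sigma(\omega)$ is served under $\omega$.

For (i), parts 2 and 3 of Lemma 4 show that $\omega\equiv_u\omega'$ for all $u\in C$. They also give Definition 3(a).

An external link entering $C$ from $C'$ is consequently served under both patterns or under neither. If under neither, it is cut at both profiles, by (ii) for $C'$. If under both, part 2 of Lemma 4 and (i) for $C'$ give the second alternative of Definition 3(b).

For (ii), let $u\in C$ be the sender of an uncut external link $e$, and put $\ell=\ell_u^\infty(\omega)$. Take $\omega'\in\Omega_\ell$ with $\omega'\equiv_u\omega$. By (i),
$$
\sigma_{c(e)}(\omega)\le\nu_C(\sigma(\omega))\le\|\sigma(\omega')\|\le\frac{\ell}{p+1}.
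$$
Therefore $a_{c(e)}(\omega)\le(p+1)\sigma_{c(e)}(\omega)+p\le\ell+p$, and $e$ is served by (5).

Now let $\omega$ be the pattern of an attack with $s(\xi)\le S$. Then
$$
\|\sigma(\omega)\|\le \frac{L_S}{p+1}<k.
$$
Every target therefore contains an uncut link. This link is served, by (ii) if it is external and by Lemma 4 if it is internal.

All sampling instants lie in $\Gamma_{L+p}$, where $L=\lceil\log_2s(\xi)\rceil$. Finally,
$$
2^{L+p}\le2s(\xi)(2S)^{1/k}\le4S^{1/k}s(\xi).
$$
This proves (3). ∎

### D. Proof of Theorem 3

If $k<\infty$, some target is unprotected by Theorem 2, and Lemma 3 gives (4).

For equality, consider Example 3. Its depth is $d$, and its components are single agents. Every internal link on channel $r$ is a loop at an agent whose external outgoing links use channel $r+1$. Hence the largest channel of a nonempty set $Q$ never reaches $T_w$ within $Q$. The target is unprotected, so $k<\infty$.

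All external links leaving one agent use the same channel, so they are cut together. Say that *layer $h$ is cut* if they are cut for every agent $v_{h,r}$. We claim that, for $1\le h\le d$, any profile at which layers $0,\dots,h-1$ are cut is $h$-spread.

For $h=1$, the detector of $v_{0,r}$ gives $\nu_{\{v_{0,r}\}}(\sigma)\ge\sigma_{r-1}$. This inequality is trivial when $r=1$. Cutting that agent's links thus requires $\sigma_r-\sigma_{r-1}\ge1=g_r(1)$.

Suppose the claim holds for some $h<d$, and let layers $0,\dots,h$ be cut at $\sigma$. Fix $C=\{v_{h,r}\}$ and $\sigma'\sim_C\sigma$. Every agent in an earlier layer has a link into $C$, so layers $0,\dots,h-1$ are also cut at $\sigma'$. Hence $\sigma'$ is $h$-spread. Moreover, $\sigma'_{r-1}=\sigma_{r-1}$. It follows that
$$
\nu_C(\sigma)\ge\sigma_{r-1}+\sum_{q=r}^m g_q(h).
$$
The external links leaving $C$ are cut, so $\sigma_r>\nu_C(\sigma)$. By (8), $\sigma_r-\sigma_{r-1}\ge g_r(h+1)$. This proves the claim.

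If all links of $T_w$ are cut at $\sigma$, then every layer is cut. Therefore
$$
\|\sigma\|\ge\sum_{r=1}^m g_r(d)=\binom{d+m}{m}-1,
$$
which matches (4). ∎
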